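# An Optimal Noise Level for Learning Whitened Time-Varying Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying dynamic Bayesian networks (TV-DBN) describe directed dependencies that drift while a single time series is recorded. Guarantees for recovering their structure commonly require weakly correlated nodes. We study the ideal case, in which the second moment matrix is the identity at every time, the Gaussian noise has known variance $\sigma^2\le1/4$, and the coefficients have two bounded derivatives. For a fixed number $p\ge5$ of nodes and $T$ observations, the smallest recoverable edge weight, in the worst case over initial laws and target times, is

$$\min\left\{1,\ (\sigma^2/T)^{2/5}+(\sigma^2T^8)^{-1/11}+(\sigma^2T^4)^{-1}\right\}$$

up to logarithmic factors. Reducing the noise helps until $\sigma=T^{-1/3}$, where the threshold is $T^{-2/3}$, and hurts afterwards. For $\sigma\le T^{-2}/\sqrt{\log T}$, no method is uniformly consistent even for a five-node graph that never changes and whose edge weights exceed a constant.

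## 1 Introduction

Regulatory and neural networks change during the processes they control, and usually only one recording of such a process is available. Song, Kolar and Xing [1] introduced TV-DBNs for this situation. Their consistency theorem for a kernel-weighted lasso makes three assumptions on the model: smooth coefficients, a minimum edge weight, and small covariances between nodes. It is natural to ask how weak an edge can be recovered when the last assumption holds perfectly.

The known rates mostly concern systems with a fixed stability margin. For twice differentiable coefficients, Ding, Qiu and Chen [2] obtain entrywise estimation and pattern recovery at rate $(\log p/T)^{2/5}$. The exponent $2/5$ is minimax for stable scalar autoregressions [3]. Later high-dimensional methods [4, 5] also rely on forms of local stationarity. Andrews and Li [6] allow unit roots in a scalar first-order model. For a *constant* scaled orthogonal transition matrix, with the system started at the origin, Simchowitz et al. [7] show that learning becomes easier as the stability margin shrinks.

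For drifting networks with uncorrelated, unit-variance nodes, we find a different picture.

(*i*) In fixed dimension $p\ge5$, the worst-case recovery threshold has three regimes and is not monotone in the noise level. We prove upper and lower bounds that agree up to logarithms.

(*ii*) The lower bound also holds for Gaussian processes at any target time, with at most five parents per node, provided $p\ge\sigma^{-5}\log T$.

(*iii*) The three model assumptions of [1] do not suffice for uniform consistency of any estimator. A bound on the ratio of state variance to noise variance is also needed.

Several ingredients have precedents. Changing mechanisms are treated as confounders in [8]. A rough mean that imitates extra variance underlies the lower bound of [9], and our priors are a dynamic relative of that construction. Repeated eigenvalues are known to obstruct least squares in explosive systems [10]. Our estimator uses Gaussian data fission [11] to avoid the bias of short autoregressions [12], and it selects among candidates by pairwise tests in the manner of Le Cam and Birgé [13]. The rate, the construction inside the orthogonal group, and the identification argument of Lemma 3 are, to our knowledge, new.

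## 2 Preliminary

We observe $X^0,\dots,X^T\in\mathbb R^p$ generated by

$$X^t=A^tX^{t-1}+\sigma\epsilon^t,\qquad \epsilon^t\sim\mathcal N(0,I), \tag{1}$$

where $X^0,\epsilon^1,\dots,\epsilon^T$ are independent. The matrices $A^t=A(t/T)$ are deterministic. The graph at time $t$ is $\mathcal E^t=\{(i,j):i\ne j,\ A^t_{ij}\ne0\}$, and $a_{\min}(t)$ is the smallest modulus of a nonzero entry of $A^t$.

As in [1], we call the model *$L$-smooth* if the first two derivatives of each entry of $A(\cdot)$ are bounded by $L$. With $\nabla$ the backward difference, this gives $|\nabla^rA^t_{ij}|\le L/T^r$ for $r=1,2$. Conversely, a sequence with these bounds has a $CL$-smooth interpolant. To see this, join consecutive chords by a smooth partition of unity and note that neighboring chords differ by a second difference times a linear function.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\Lambda=\log T$. Constants $c,C$ depend on $p$ and $L$ in the upper bound, and only on $L$ in the lower bounds. Throughout, $T$ exceeds such a constant.

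## 3 A Best Case: Whitened Time-Varying DBNs

We call a model *whitened* if $\Sigma^t=\mathbb E[X^t(X^t)^\top]=I$ for $0\le t\le T$. By (1), this is equivalent to $\Sigma^0=I$ together with

$$A^t=\rho O^t,\qquad \rho=\sqrt{1-\sigma^2},\qquad O^t\text{ orthogonal}.$$

To see why noise can be useful, let $O^t=D$ with $D^2=I$. Without noise the trajectory alternates between $X^0$ and $DX^0$, so it reveals $D$ only on a plane. The other directions are explored by the noise. Meanwhile, smoothness permits coefficient fluctuations of size $(n/T)^2$ over $n$ steps. These act on the whole state, and when $\sigma$ is small they can imitate the response to the noise.

The resulting rate is $\psi=\psi_1+\psi_2+\psi_3$, where the terms are as follows.

| Term | Range in which it is largest |
|---|---|
| $\psi_1=(\sigma^2/T)^{2/5}$ | $\sigma\ge T^{-1/3}$ |
| $\psi_2=(\sigma^2T^8)^{-1/11}$ | $T^{-9/5}\le\sigma\le T^{-1/3}$ |
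| $\psi_3=(\sigma^2T^4)^{-1}$ | $\sigma\le T^{-9/5}$ |

Put $M=1/\sigma$, $\eta=M/T^2$ and $x=T^2\psi_2^3$. We will use the identities

$$\psi_1=x^{-9/5}\psi_2,\qquad \psi_3=\eta^2=T^4\psi_2^{11},\qquad \eta^{2/5}=x^{2/5}\psi_2. \tag{2}$$

Note that $x\ge1$ exactly when $\sigma\le T^{-1/3}$.

## 4 Estimating Whitened Time-Varying DBNs

In this section and in the appendices, the data are divided by $\sigma$. Thus the noise is standard and $\Sigma^t=M^2I$.

Our candidates are the paths $B^t=\rho O\exp(t\Omega/T)$, with $O$ orthogonal, $\Omega$ skew-symmetric and $\|\Omega\|\le C_0$. Restricting $(O,\Omega)$ to a $T^{-2}$-net gives a family $\mathcal P$ of at most $T^C$ paths. For suitable $C_0,C_1$, two facts hold on every time interval $I$.

**(F1)** Some $B_\circ\in\mathcal P$ satisfies $\max_I\|A^t-B_\circ^t\|\le C(|I|/T)^2$. Indeed, take the path through two consecutive values of $A$, bound second differences, and round to the net.

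**(F2)** Let $\Delta$ be a difference of two members of $\mathcal P\cup\{A\}$. If $b=\max_I\|\Delta^t\|\ge C_1(|I|/T)^2$, then $\|\Delta^t\|\ge b/4$ throughout the first or the last quarter of $I$. Indeed, $\Delta$ is within $b/10$ of its affine interpolant, whose norm is largest at an endpoint.

Consider a block of times $\tau+1,\dots,\tau+n$. For sequences $y\in\mathbb R^{np}$ on this block, with the convention $y_\tau=0$, define

$$(S_\Delta y)_t=\Delta^ty_{t-1},\qquad \Psi_B=(I-S_B)^{-1},\qquad \mathcal K_B(\Delta)=S_\Delta\Psi_B+(S_\Delta\Psi_B)^\top .$$

Since each $B^t$ is a contraction,

$$\|S_\Delta\Psi_B\|\le n\max_t\|\Delta^t\|. \tag{3}$$

Draw independent vectors $\xi^t\sim\mathcal N(0,I)$. On the block, form the perturbed regressors and residuals

$$\tilde X=X+\Psi_B\xi,\qquad \tilde X^\tau=X^\tau,\qquad e_t=X^t-B^tX^{t-1}-\xi^t.$$

Let $P$ be the orthogonal projection onto the complement of
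$$\{((U+tV)\tilde X^{t-1})_t:U,V\in\mathbb R^{p\times p}\}.$$
Its kernel has dimension at most $d=2p^2$.

For $B,B'\in\mathcal P$ and a window $W$, put $b=\max_W\|B'^t-B^t\|$. If $b<C_1(|W|/T)^2$, set $\mathcal S(B,B')=0$. Otherwise, pack the quarter given by (F2) with disjoint blocks of length $n$, and let $\mathcal S(B,B')$ be the average over these blocks of

$$Y=e^\top PFPe-2\operatorname{tr}(PFP),\qquad F=\frac{\mathcal K_B(B'-B)}{nb}. \tag{4}$$

Large values of $\mathcal S(B,B')$ are evidence against $B$. In the following procedure, $n_0$ and $C_2$ are sufficiently large constants.

---

**Algorithm 1**

1. Put $\ell=\lceil\eta^{-2/5}\rceil$. For each $t$, take an interval of $\ell$ times containing $t$ and minimize $\sum_u|X^u-B^uX^{u-1}|^2$ on it over $\mathcal P$. Let $\tilde A^t$ be the value of the minimizer at $t$.
2. If $x\le1$ or $\eta^2\ge\Lambda^{-10}$, return $\hat A=\tilde A$.
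3. Put $n_*=(T\psi_2^{5/2})^{-1}$, $n=n_0+\lfloor n_*/\Lambda^2\rfloor$ and $N=\lceil T^{4/5}n^{-1/5}\rceil$. Partition time into windows of length between $N$ and $2N$.
4. On each window $W$, let $\mathcal B=\{B\in\mathcal P:\max_W\|B^t-\tilde A^t\|\le C_2\Lambda\eta^{2/5}\}$. Return a minimizer $\hat A\in\mathcal B$ of $\max_{B'\in\mathcal B}\mathcal S(\cdot,B')$, or $\tilde A$ if $\mathcal B$ is empty.

---

The search has size polynomial in $T$ for fixed $p$. Its purpose is to establish the statistical limit, and it is not meant for large networks.

## 5 Statistical Properties

We state the results here and prove them in the appendices.

**Theorem 1** *Fix $p$ and $L$, and suppose that:*

1. *the model (1) is $L$-smooth;*
2. *the model is whitened;*
3. *$\sigma\in(0,1/2]$ is known.*

*Then, with probability at least $1-C/\log T$, Algorithm 1 satisfies*

$$\max_{1\le t\le T}\|\hat A^t-A^t\|\le C\psi\log^9T .$$

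*On this event, thresholding $\hat A^t$ at this level recovers $\mathcal E^t$ at every time with $a_{\min}(t)>2C\psi\log^9T$.*

**Theorem 2** *Let $\sigma\in(0,1/2]$, and suppose that one of the following holds:*

1. *$p\ge5$ and $1\le t^*\le T^{2/3}$;*
2. *$p\ge\sigma^{-5}\log T$ and $1\le t^*\le T$.*

*Then every estimator of $\mathcal E^{t^*}$, possibly randomized, errs with probability at least $1/12$ on some $L$-smooth whitened model with at most five nonzero entries per row and*

$$a_{\min}(t^*)\ge c\min\{1,\ \psi/\log^2T\}.$$

*In case 2 the model can be chosen Gaussian, with $X^t\sim\mathcal N(0,I)$ for all $t$.*

The last term of the rate does not depend on edges appearing or disappearing.

**Theorem 3** *Let $p\ge5$ and $\sigma^2\le1/T$. Every estimator of the graph errs with probability at least $1/12$ on some $L$-smooth whitened model whose graph is constant in time, which has at most five nonzero entries per row, and which satisfies*

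$$\min_ta_{\min}(t)\ge c\min\{1,\ (\sigma^2T^4\log T)^{-1}\}.$$

*If $p\ge\sigma^{-5}\log T$, the model can be chosen Gaussian.*

Take $p=5$ and $\sigma=T^{-2}/\sqrt{\log T}$ in Theorem 3, and rescale to unit noise. Conditions 1–3 of [1, Theorem 1] then hold, with $a_{\min}$ bounded below and all off-diagonal entries of $\Sigma^t$ equal to zero. The penalty in that theorem tends to zero, so its signal requirement holds too. Hence the theorem cannot hold uniformly over the models it describes unless the diagonal of $\Sigma^t$ is restricted, and no other estimator removes this need.

## 6 Conclusion

For whitened TV-DBNs of fixed dimension $p\ge5$, we determined the worst-case recovery threshold up to logarithms. It is $T^{-2/5}$ at constant noise, improves to $T^{-2/3}$ at $\sigma=T^{-1/3}$, and deteriorates to a constant near $\sigma=T^{-2}$.

Three questions remain open. We have not optimized the logarithms. Our upper bound does not cover growing $p$. Finally, in fixed dimension our lower bounds for $\psi_2$ and $\psi_3$ use a discrete initial law, and the one for $\psi_2$ uses an early target time. We remove these two restrictions only for large $p$.

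## Appendix A: Proof of Theorem 1

Let $\mathcal F_\tau$ be generated by $X^0$ and by $\epsilon^t,\xi^t$ for $t\le\tau$. Each $X^t$ is a contraction of $X^0$ plus a centered Gaussian vector with covariance at most $M^2I$. By Markov's inequality and Gaussian tail bounds, with probability at least $1-C/\Lambda$,

$$\max_t|X^t|\le CM\sqrt\Lambda. \tag{5}$$

**Lemma 1** *Outside an event of probability $1/T$, (5) implies $\max_t\|\tilde A^t-A^t\|\le C\Lambda(\psi_1+\eta^{2/5})$.*

*Proof.* The claim is trivial if $\ell\le C\Lambda$, so assume otherwise. For an interval $I$ of length $\ell$, put $\Delta=A-B$ and $Z(B)=\sum_I|\Delta^tX^{t-1}|^2$. The Gaussian exponential supermartingale and a union bound give, with probability at least $1-1/(2T)$,

$$\Big|\sum_I\langle\epsilon^t,\Delta^tX^{t-1}\rangle\Big|\le Z(B)/4+C\Lambda\quad\text{for all }I,B.$$

By (F1) and (5), the least squares minimizer therefore has
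$$Z\le3Z(B_\circ)+C\Lambda\le C\ell^5\eta^2\Lambda+C\Lambda\le C\Lambda.$$

Now fix $B$ with $b=\max_I\|\Delta^t\|\ge C_1(\ell/T)^2$. Split the quarter in (F2) into $k=\lceil C'\Lambda\rceil$ pieces of comparable length. We have
$$\operatorname{Cov}(X^{\tau+i}\mid\mathcal F_\tau)=\sum_{j<i}\rho^{2j}I\succeq c\min(i,M^2)I.$$
So on each piece, given the past, $(\Delta^tX^{t-1})_t$ is Gaussian with total variance at least $v=cb^2(\ell/k)\min(\ell/k,M^2)$.

A Gaussian vector $g$ with any mean and with covariance $\Gamma$ of trace at least $v$ satisfies
$$\mathbb Ee^{-|g|^2/v}\le\det(I+2\Gamma/v)^{-1/2}\le3^{-1/2}.$$
Hence $\mathbb P(Z(B)\le kv/4)\le(3/4)^k$, which permits a union bound when $C'$ is large. The minimizer thus satisfies either $b<C_1(\ell/T)^2$ or $b\le C\Lambda(1/\ell+\sigma/\sqrt\ell)$. Both $(\ell/T)^2$ and $\sigma/\sqrt\ell$ are at most $4\psi_1$. ∎

The next lemma shows that the drift enters the mean of (4) only through its square.

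**Lemma 2** *On a block, let $\mu=n\max_t\|A^t-B^t\|\le1/10$ and $\nu=\Lambda\eta^2n^5\le1$. Condition on $\mathcal F_\tau$, and suppose $|X^\tau|\le CM\sqrt\Lambda$. Then $Y$ has sub-exponential norm at most $C$, and*

$$\big|\mathbb EY-\mathbb E\langle PFP,\mathcal K_B(A-B)\rangle\big|\le C(\mu^2+\nu).$$

*Proof.* Let $\Delta=A-B$, $m^t=\mathbb E[X^t\mid\mathcal F_\tau]$ and $K=S_\Delta\Psi_A$. Then $\|K\|\le\mu$ and $\Psi_A=\Psi_B(I+K)$. Define

$$w=(I+K)\epsilon+\xi,\qquad v=(I+K)\epsilon-\xi,\qquad\Theta=K+K^\top+KK^\top.$$

We have $\tilde X=m+\Psi_Bw$ and $e=(\Delta^tm^{t-1})_t+v$. In particular, $P$ is a function of $w$.

Both $v$ and $w$ have covariance $2I+\Theta$, and their cross-covariance is $\Theta$. Thus $v'=v-\Theta(2I+\Theta)^{-1}w$ is independent of $w$. Since $\|\Theta\|\le3\mu$ and $\|\Theta-\mathcal K_B(\Delta)\|\le C\mu^2$,

$$\|\operatorname{Cov}(v')-2I-\mathcal K_B(\Delta)\|\le C\mu^2.$$

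Let $\bar\Delta$ be the affine interpolant of $\Delta$ on the block, and put $r=((\Delta^t-\bar\Delta^t)m^{t-1})_t$. Then $|r|^2\le Cn(n/T)^4M^2\Lambda=C\nu$. Because $P$ annihilates $(\bar\Delta^t\tilde X^{t-1})_t$,

$$Pe=P(v'+y),\qquad y=\big[\Theta(2I+\Theta)^{-1}-S_{\bar\Delta}\Psi_B\big]w+r.$$

By (3), the matrix in brackets has Frobenius norm at most $C\mu$. So the mean and the sub-exponential norm of $|y|^2$ are at most $C(\mu^2+\nu)$.

Put $Q=PFP$, so that $\|Q\|\le2$. Then

$$Y=(v'^\top Qv'-2\operatorname{tr}Q)+2y^\top Qv'+y^\top Qy.$$

Given $w$, the first term is a Gaussian quadratic form with mean $\langle Q,\mathcal K_B(\Delta)\rangle+O(\mu^2)$ and bounded sub-exponential norm. The second is a centered Gaussian with standard deviation at most $C|y|$. The third is at most $2|y|^2$ in modulus. Both claims follow. ∎

We next show that no projection of bounded codimension can remove the signal.

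**Lemma 3** *Let $B^t/\rho$ and $B'^t/\rho$ be orthogonal, with $b/4\le\|B'^t-B^t\|\le b$ on a block. If $n_0\le n\le M^2$ and $nb\le c$, then every orthogonal projection $P$ with kernel of dimension at most $d$ satisfies*

$$\|P\,\mathcal K_B(B'-B)\,P\|\ge cnb.$$

*Proof.* After an orthogonal change of coordinates at each time, we may assume $B^t=\rho I$. Write $\Gamma=B'-B$, $\mathcal K=\mathcal K_B(\Gamma)$ and $\mathcal T=I-S_B$. Orthogonality gives $\rho(\Gamma^t+\Gamma^{t\top})=-\Gamma^{t\top}\Gamma^t$. Hence, for any sequences $f,g$,

$$
\begin{aligned}
\langle\mathcal Tg,\mathcal K\mathcal Tf\rangle
&=\sum_t\big[(g_t-\rho g_{t-1})^\top\Gamma^tf_{t-1}+(f_t-\rho f_{t-1})^\top\Gamma^tg_{t-1}\big]\\
&=\sum_t\big[g_t^\top\Gamma^tf_{t-1}-g_{t-1}^\top\Gamma^tf_t\big]+O\big(nb^2\max|f_t|\max|g_t|\big).
\end{aligned}\tag{6}
$$

Choose $2d+1$ subintervals of the block, of length at least $cn$ and at mutual distance at least two. For one of them, let $\alpha_t\in[0,1]$ vanish outside it, equal one on its middle third, and satisfy $|\nabla\alpha_t|\le C/n$. For a unit vector $u$, set

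$$f_t=\alpha_tu,\qquad g_t=\frac{\alpha_t}{b}\sum_{\tau<i\le t}\Gamma^iu.$$

The last sum in (6) equals $b^{-1}\sum_t\alpha_t\alpha_{t-1}|\Gamma^tu|^2$. By averaging, it is at least $cnb$ for some coordinate vector $u$. The error term is $O(n^2b^2)$ and can be absorbed. Since $1-\rho\le M^{-2}\le1/n$, we also have $|\mathcal Tf|\le Cn^{-1/2}$ and $|\mathcal Tg|\le Cn^{1/2}$.

Vectors arising from different subintervals have disjoint supports, and their pairing under $\mathcal K$ is zero by the first line of (6). Therefore $\mathcal K$ has $2d+1$ singular values that are at least $cnb$. The matrix $\mathcal K-P\mathcal KP$ has rank at most $2d$, which proves the claim. ∎

*Proof of Theorem 1.* If $x\le1$, then $\eta^{2/5}\le\psi_2$ by (2). If $\eta^2\ge\Lambda^{-10}$, then $\eta^{2/5}\le\Lambda^8\psi_3$. In both cases Lemma 1 suffices.

In the remaining case, (2) gives
$$\psi_1\le\psi_2\le\eta^{2/5},\qquad n_*\le\eta^{-2/5}\le T^{2/3}\le M^2,\qquad \eta^2n_*^4=\psi_2.$$
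It follows that

$$n\eta^{2/5}\le C\Lambda^{-2},\qquad N/n\ge c\Lambda^{12/5},\qquad (N/T)^2\le4(nT)^{-2/5}\le4\Lambda^{4/5}\psi_2. \tag{7}$$

Fix a window, with $B_\circ$ as in (F1). By Lemma 1 and (7), $\mathcal B$ contains $B_\circ$. It is also contained in the deterministic set of candidates within $C\Lambda\eta^{2/5}$ of $A$ on the window. For pairs in this set, $\mu$, $\nu$ and $nb$ are $O(1/\Lambda)$ and $n\le M^2$, so Lemmas 2 and 3 apply.

Multiply each $Y$ by the $\mathcal F_\tau$-measurable indicator of $|X^\tau|\le CM\sqrt\Lambda$. This changes nothing on the event (5). By Bernstein's inequality for sub-exponential martingale differences, each $\mathcal S(B,B')$ is within $C\sqrt{n\Lambda/N}$ of the average of its conditional means. With probability at least $1-1/T$, this holds for all windows and all such pairs.

Put
$$\varepsilon=\sqrt{\Lambda/(nN)}+(N/T)^2+\Lambda\eta^2n^4\le C\Lambda^2\psi.$$
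Lemma 2 and (3) give $\mathcal S(B_\circ,B')\le Cn\varepsilon$ for every $B'\in\mathcal B$. By the definition of $\hat A$, also $\mathcal S(\hat A,B_\circ)\le Cn\varepsilon$.

Now let $B\in\mathcal B$ have $b=\max_W\|B^t-B^t_\circ\|\ge C_1(|W|/T)^2$. For the pair $(B,B_\circ)$, Lemma 3 gives

$$\langle PFP,\mathcal K_B(B_\circ-B)\rangle=\frac{\|P\mathcal K_B(B_\circ-B)P\|^2}{nb}\ge cnb$$

for every value of $P$. Replacing $B_\circ-B$ by $A-B$ in the second argument costs at most $Cn(N/T)^2$. Therefore
$$\mathcal S(B,B_\circ)\ge cnb-C(nb)^2-Cn\varepsilon.$$
Since $nb=O(1/\Lambda)$, it follows that $\hat A$ is within $C\varepsilon$ of $B_\circ$ on the window. By (F1), it is within $C\varepsilon$ of $A$. ∎

## Appendix B: Proofs of Theorems 2 and 3

We first hide a rotation in a planar linear system by adding a random smooth input. We then produce this input through the drift of an orthogonal matrix.

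Fix an even smooth function $\phi:\mathbb R\to[0,1]$ supported in $(-1,1)$, with $\phi(0)=1$. Let the integers $n,N$ and the number $b>0$ satisfy

$$1\le n\le N\le\min(T,M^2),\qquad nb\le1,\qquad b\le c_0N^2/T^2,\qquad b\le c_0\eta^2n^4/\Lambda, \tag{8}$$

where $c_0=c_0(L)$ is small. We use one of two angle profiles:

- $\theta_t=b\,\phi((t-t^*)/N)$, with $t^*\le N$;
- $\theta_t=b$ for $0\le t\le T$, with $N=T$.

In both cases $|\nabla^r\theta_t|\le CbN^{-r}$ for $r=0,1,2$, and $\theta_t=0$ at all observation times $t\ge2N$.

### B.1 A planar problem

Let $J=\operatorname{diag}(1,-1)$, and let $R(\alpha)$ be the rotation by $\alpha$. Under hypothesis $j\in\{0,1\}$, consider

$$z_t=\rho R\big(j(\theta_t+\theta_{t-1})\big)Jz_{t-1}+g_t+\epsilon_t,\qquad z_0=0. \tag{9}$$

**Lemma 4** *For each $j$ there are jointly Gaussian centered sequences $g^+,g^-$, independent of $\epsilon$ and vanishing for $t>4N$, such that $g_t=g_t^++(-1)^tg_t^-$ has the following properties.*

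1. *The coordinates of $g_t^\pm$, $\nabla g_t^\pm$ and $\nabla^2g_t^\pm$ have standard deviations at most $C\sqrt{bN/n}$, $C\sqrt b/n$ and $C\sqrt b/n^2$, respectively.*
2. *The response $f$ of (9) to $g$ alone has standard deviations at most $C\sqrt N$.*
3. *The laws of $z$ under the two hypotheses are within $Cb\sqrt{nN}$ in total variation. They coincide if $n=1$.*

*Proof.* Let $(\mathcal Tz)_t=z_t-\rho Jz_{t-1}$ and $\Psi=\mathcal T^{-1}$, and let $Q$ multiply the $t$-th term of a sequence by $R(\theta_t)$. Since $JR(\alpha)=R(-\alpha)J$, equation (9) reads $Q^j\mathcal TQ^{-j}z=g+\epsilon$. If we choose $g=Q^j\mathcal TQ^{-j}f^{(j)}$, then $z$ has the law of $Q^j\Psi\epsilon+f^{(j)}$.

Let $k(i)\propto\phi(i/n)$ be probability weights on $\mathbb Z$. They satisfy $|\nabla^rk|\le Cn^{-r-1/2}$ in $\ell_2$ for $r\le2$. Define

$$(G\zeta)_t=J^t\sum_{i=n}^{2N+n}k(t-i)\zeta_i.$$

This operator has operator norm at most one. With $\kappa=(nb)^{-1/2}\ge1$ and $\zeta$ standard Gaussian, put

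$$E=(Q-I)\Psi,\qquad U=\kappa EG,\qquad V=\kappa^{-1}\big(\Psi G+\tfrac12EGG^\top G\big),$$

$$f^{(0)}=(U+V)\zeta/\sqrt2,\qquad f^{(1)}=(U-V)\zeta/\sqrt2 .$$

*Property 3.* For $\Psi'=\Psi+EGG^\top$, expansion gives

$$\Psi'\Psi'^\top-\Psi\Psi^\top=UV^\top+VU^\top=\operatorname{Cov}f^{(0)}-\operatorname{Cov}f^{(1)}.$$

So $\Psi\epsilon+f^{(0)}$ and $\Psi'\epsilon+f^{(1)}$ have the same law, and it remains to compare $\Psi'\epsilon$ with $Q\Psi\epsilon$. We have

$$(Q\Psi)^{-1}\Psi'=I-\mathcal TQ^{-1}E(I-GG^\top),$$

and $\mathcal TQ^{-1}$ has operator norm at most two. The Gaussian relative entropy formula and Pinsker's inequality bound the total variation distance by $C\|E(I-GG^\top)\|$.

Up to the signs in $J^i$, a row of $\Psi$ at time $t<2N$ is the scalar sequence $h(i)=\rho^{t-i}\mathbf 1\{1\le i\le t\}$. It takes values in $[0,1]$, and $\sum_i|\nabla h(i)|\le2$. Thus $h-h*k*k$ has supremum norm at most one and $\ell_1$ norm at most $4n$. The restriction $i\ge n$ in $G$ deletes at most $2n$ values of $h*k$, each at most one. The corresponding row of $\Psi(I-GG^\top)$ therefore has squared norm at most $Cn$, and it vanishes if $n=1$. Summing over $t<2N$, with the factor $R(\theta_t)-I$, proves property 3.

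*Properties 1 and 2.* Say that $h_t^++(-1)^th_t^-$ has *type* $(a_0,a_1,a_2)$ if $\nabla^rh_t^\pm$ has standard deviations at most $Ca_r$ for $r=0,1,2$.

Let $w$ be $G\zeta$ or $GG^\top G\zeta$. Then $w_t=J^t\tilde w_t$ has type $(n^{-1/2},n^{-3/2},n^{-5/2})$ and vanishes for $t>4N$. Next, $(\Psi w)_t=J^t\tilde y_t$, where $\nabla\tilde y_t=\tilde w_t-(1-\rho)\tilde y_{t-1}$. Since $\operatorname{Cov}w\preceq I$ and $1-\rho\le1/N$, the sequence $\Psi w$ has type

$$\mathbf a=(\sqrt N,\ n^{-1/2},\ n^{-3/2}).$$

By the product rule and $n\le N$, the sequences $Ew$, $Q^j\mathcal TQ^{-j}Ew$ and $(Q\mathcal TQ^{-1}-\mathcal T)\Psi w$ have type $b\mathbf a$. They vanish for $t>2N$. As $\mathcal T\Psi w=w$, the input $g$ is a sum of a bounded multiple of $\kappa^{-1}w$ and terms of type $\kappa b\mathbf a$. Both have type $\sqrt b\,(\sqrt{N/n},n^{-1},n^{-2})$, which is property 1. Property 2 follows from $\kappa b\le1$ and $\kappa^{-1}\le1$. ∎

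If $\theta_t=0$ for $t\le0$, property 1 remains true when $g^\pm$ is extended by zero to $t\le0$. This is because $\tilde w$ and $\tilde y$ vanish there and obey the same formulas.

### B.2 A five-node network

Take the angles $\omega=(0^\circ,90^\circ,15^\circ,135^\circ,255^\circ)$, and put

$$\Pi_{ij}=\tfrac25\cos(\omega_i-\omega_j),\qquad D=I-2\Pi .$$

The unit vectors at the doubled angles sum to zero, so $\Pi$ is an orthogonal projection of rank two. Thus $D$ is an orthogonal involution. Its only zero entries are $D_{12}$ and $D_{21}$.

Since $\Pi_{12}=0$, there are orthonormal bases $u_1,u_2,u_3$ of $\ker\Pi$ and $v_1,v_2$ of the range of $\Pi$ in which the first two coordinate vectors are $\sqrt{3/5}\,u_i+\sqrt{2/5}\,v_i$, for $i=1,2$. The plane $\mathcal Z=\operatorname{span}(u_2,v_1)$, on which $D$ acts as $J$, will carry the system (9). For $\delta=(\delta^+,\delta^-)\in\mathcal Z^2$, define

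$$H=v_1u_2^\top-u_2v_1^\top,\qquad H'=u_1u_2^\top-u_2u_1^\top,$$

$$\Xi(\delta)=\delta^+u_3^\top+\delta^-v_2^\top-u_3\delta^{+\top}-v_2\delta^{-\top},$$

$$O(\delta,\alpha,\gamma)=e^{\Xi(\delta)}e^{\gamma H'}e^{\alpha H}D.$$

The matrix $O(\delta,\alpha,\gamma)$ is orthogonal. At the origin, the derivatives of $(O_{12},O_{21})$ in $\alpha$ and $\gamma$ are $(\sqrt6/5)(1,1)$ and $(3/5)(1,-1)$. The implicit function theorem gives smooth functions $\alpha^\circ(\delta),\gamma^\circ(\delta)$ near zero, vanishing at zero, for which both entries are exactly zero.

Take $g^\pm$ from Lemma 4. Condition on the event that all variables in properties 1 and 2 are within $C\sqrt\Lambda$ times their stated bounds. This event has probability at least $1-1/T$. With $m=\sqrt{5/2}\,M$, define the prior under hypothesis $j$ by

$$\delta_t=(g_t^+,g_t^-)/m,\qquad A^t=\rho\,O\big(\delta_t,\ \alpha^\circ(\delta_t)+j(\theta_t+\theta_{t-1}),\ \gamma^\circ(\delta_t)\big). \tag{10}$$

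By (8), $|\nabla^r\delta_t|+|\nabla^r\theta_t|\le C\sqrt{c_0}\,T^{-r}$ for $r=0,1,2$. For small $c_0$, every path (10) therefore has the following properties.

- It is $L$-smooth.
- All entries other than $(1,2)$ and $(2,1)$ exceed a constant in modulus.
- If $j=0$, these two entries vanish at all times.
- If $j=1$, they are at least $c(\theta_t+\theta_{t-1})$, by the mean value theorem.

Let $x_*=m(u_3+v_2)$, a vector of length $\sqrt5M$.

**Lemma 5** *Given $X^0=x_*$, the mixture laws of the trajectory under the two priors have total variation distance at most*

$$Cb\sqrt{nN}\,\mathbf 1\{n>1\}+C\sqrt{\Lambda(nN)^3/T^4}+2/T. \tag{11}$$

*Proof.* Fix a draw from the prior. Compare the true process with

$$X^t=\rho\,e^{j(\theta_t+\theta_{t-1})H}DX^{t-1}+g_t+\epsilon^t,\qquad X^0=x_*. \tag{12}$$

In (12), the component in $\mathcal Z$ follows (9). The orthogonal component is independent of it, with a law that depends on neither $j$ nor $g$. By Lemma 4, and allowing for the conditioning of the priors, the two mixtures of (12) differ by at most the first and third terms of (11).

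Put $y_t=X^t-D^tx_*$. Under (12), $\mathbb E|y_t|^2\le CN\Lambda$ for $t\le4N$. Here we use property 2 and $(1-\rho^t)|x_*|\le CN/M\le C\sqrt N$.

Both $H$ and $H'$ annihilate $D^tx_*=m(u_3+(-1)^tv_2)$, and $\Xi(\delta_t)D^tx_*=g_t$. The one-step conditional means of the true process and of (12) therefore differ by at most

$$C|\delta_t|\big(|y_{t-1}|+M|\delta_t|+1\big).$$

We have $M^2|\delta_t|^2\le CbN\Lambda/n$, and $\delta_t=0$ for $t>4N$. By the chain rule, the relative entropy of (12) with respect to the true process is at most

$$\frac{CbN^3\Lambda^2}{nM^2}\le\frac{C\Lambda(nN)^3}{T^4},$$

where the inequality uses (8). Pinsker's inequality and averaging over the prior give the second term of (11). ∎

### B.3 The initial law

Suppose that (11) is $o(1)$. We turn this into a testing bound for whitened models in two ways. In both, any remaining nodes have transition matrix $\rho I$ and independent $\mathcal N(0,M^2)$ initial values.

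*Five nodes.* Extend $x_*$ to an orthogonal basis of five vectors of length $\sqrt5M$. Let $X^0$ be uniform on these vectors and their negatives, so that $\Sigma^0=M^2I$. With probability $1/5$ we have $X^0=\pm x_*$, and Lemma 5 applies to either sign by symmetry. Every test of $j$ thus has average error at least $1/10-o(1)$.

*Gaussian start.* Suppose $p\ge M^5\Lambda$. Use $\lfloor p/5\rfloor$ independent copies of the network, each with its own uniform bit $j$, and take $X^0\sim\mathcal N(0,M^2I)$.

For an arbitrary $t^*$, start the construction at $t_0=\max(0,t^*-N)$, with transition matrix $\rho D$ up to that time. If $t_0>0$, the shifted angle profile vanishes up to $t_0$, and smoothness follows from the remark after Lemma 4.

The data up to $t_0$ are independent of the bits and the priors, and $X^{t_0}\sim\mathcal N(0,M^2I)$. Each copy lies within $1/100$ of $x_*$ at time $t_0$ with probability at least $cM^{-5}$. So with probability $1-o(1)$ some copy does. Consider the first one. Moving its state to $x_*$ changes the law of its future by at most $1/100$ in total variation, under either hypothesis. The other copies carry no information about its bit. Any estimator of the whole graph therefore has average error at least $0.49-o(1)$.

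### B.4 Choice of parameters

*Proof of Theorem 3.* Take $n=1$, $N=T$ and $\theta_t=b=c_0\min(1,\eta^2/\Lambda)$. Since $M^2\ge T$, the conditions (8) hold, and (11) is $O(\sqrt{\Lambda/T})$. Under each hypothesis the graph is constant in time and all nonzero entries are at least $cb$ in modulus. The two graphs differ, so Section B.3 completes the proof. ∎

*Proof of Theorem 2.* There are three cases.

**Case $\psi_3>\psi_2$.** Here $\sigma<T^{-9/5}$ and $\psi\le3\psi_3$, so Theorem 3 applies.

**Case $\psi_3\le\psi_2$ and $x>\Lambda$.** Here $\psi\le3\psi_2$ and $\psi_2\le T^{-2/5}$. Use the first angle profile, with

$$b=c_0\psi_2/\Lambda,\qquad N=\lceil T\psi_2^{1/2}\rceil,\qquad n=\lceil(T\psi_2^{5/2})^{-1}\rceil.$$

Then $n\le N$, $T^{2/3}\le N\le T$ and $nN\le4\psi_2^{-2}$. By (2), also $\eta^2n^4\ge\psi_2$ and $M^2=x^{7/2}T\psi_2^{1/2}\ge N$. Hence (8) holds. Moreover,

$$b\sqrt{nN}\le2c_0/\Lambda,\qquad \Lambda(nN)^3/T^4\le64\Lambda/x^2\le64/\Lambda.$$

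So (11) is $o(1)$. The two graphs differ at $t^*$ and $a_{\min}(t^*)\ge cb$, so Section B.3 gives the claim.

**Case $\psi_3\le\psi_2$ and $x\le\Lambda$.** By (2), $\psi\le3\Lambda^2\psi_1$ and $T\psi_1^{1/2}\ge1$. Take a Gaussian start and $N=\lceil T\psi_1^{1/2}\rceil$. Compare $O^t=I$ with the rotation of the first two coordinates by the angle $c_0\psi_1\phi((t-t^*)/N)$.

Both models are whitened and $L$-smooth. Their graphs differ at $t^*$, and $a_{\min}(t^*)\ge c\psi_1$. Their relative entropy is $M^2/2$ times the sum of the squared Frobenius distances between their transition matrices. This is at most $Cc_0^2M^2N\psi_1^2\le Cc_0^2$. For small $c_0$, every test has average error at least $1/4$. ∎
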